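# The Price of Row Orthogonality: A Worst-Case Trade-off between Weight Decay and Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nora optimizer moves each row of an $m\times n$ weight matrix perpendicularly to itself, by default without weight decay. We determine how much any optimizer of this form can gain from better preconditioning. Start from unit rows, and let the initial gap and the derivatives up to order $p+1$ be bounded in Nora's $(\infty,2)$ geometry. The goal is an iterate with rows of norm at least one and projected gradient at most $\epsilon$. For small $\epsilon$, $n\ge C\log(m/\epsilon)$ and total weight decay $\Lambda\le\epsilon^{-(p-1)/p}$, the optimal worst-case number of iterations is $\Theta_p(\epsilon^{-2}/(1+\Lambda))$.

The lower bound holds for randomized methods that see derivatives of every order, on convex $C^\infty$ losses. Without decay, therefore, no curvature information improves Nora's noiseless rate. Under Frobenius smoothness with initial gap $m$, optimizers that move all rows equally obey the same law with a factor $m^2$. On row-wise scale-invariant losses, norm growth can replace decay, but it must be exponential in the speedup.

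## 1 Introduction

Matrix optimizers such as Muon [2] and RMNP [3] speed up training by preconditioning the momentum of each layer. Yuan et al. [1] add a geometric requirement, which they call stability: every row of the update should be perpendicular to the same row of the weights. Their optimizer Nora also gives the rows of the update equal length, so that row norms grow slowly and uniformly. With exact gradients, their analysis gives an $\epsilon$-small projected gradient after $\mathcal O(\epsilon^{-2})$ iterations.

There appears to be room for improvement. On smoother losses, unrestricted methods need $\mathcal O(\epsilon^{-7/4})$ iterations with gradients [11] and $\mathcal O(\epsilon^{-(p+1)/p})$ with derivatives of order $p$ [9]. Nora uses only a diagonal preconditioner. One might expect a stronger one to recover these rates while keeping the updates perpendicular.

We show that this depends on the total weight decay. A perpendicular step that turns a row by a small angle $\theta$ lengthens it by a factor of about $1+\theta^2/2$. We construct losses on which every local method must turn through a total angle of order $1/\epsilon$. Doing so in $T$ steps multiplies the norm by $\exp(\Omega(1/(T\epsilon^2)))$, unless decay removes the excess. This leads to three results.

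- **A lower bound.** In the $(\infty,2)$ geometry, a row-orthogonal optimizer with total decay $\Lambda$ needs $\Omega(\epsilon^{-2}/(1+\Lambda))$ iterations to reach accuracy $\epsilon$ with rows no shorter than their initial unit length. Higher derivatives and randomization do not help, and logarithmically many columns suffice.
- **Matching methods.** The bound is attained up to the value of $\Lambda$ at which it meets the unrestricted $p$-th order rate. We also obtain the tight dependence on $m$ under Frobenius smoothness, for optimizers that move all rows equally.
- **Scale-invariant losses.** The same trade-off holds with $1+\Lambda$ replaced by $\Lambda+\log\Gamma\ge1$, where $\Gamma$ is the permitted growth of the row norms.

These results count iterations and apply at every batch size. They do not concern the noise-driven $\epsilon^{-4}$ term in [1].

## 2 Notations

For $w\in\mathbb R^{m\times n}$, let $w_{i:}$ be its $i$-th row, $\|w\|_{1,2}=\sum_i\|w_{i:}\|_2$ and $\|w\|_{\infty,2}=\max_i\|w_{i:}\|_2$. The map $\operatorname{RN}$ scales each nonzero row to unit length. The set $\mathcal M$ consists of the matrices with unit rows, and $\mathcal R$ of those whose rows all have norm at least $1/2$. A matrix $z$ is *perpendicular* to $w$ if $\langle z_{i:},w_{i:}\rangle=0$ for all $i$.

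As in [1], stationarity is measured by the projected gradient $\mathcal G(w)$, the orthogonal projection of $\nabla f(w)$ onto the matrices perpendicular to $w$. The norm of $\nabla^jf$ is its norm as a $j$-linear form. We fix $\delta=1/100$. The letters $c,C$ denote positive absolute constants that may change between occurrences. In $c_p$, $C_j$ and $\mathcal O_p$, dependence on the subscript is allowed.

## 3 Related Work

### 3.1 Perpendicular Updates and Weight Decay

Mano [4] alternates row and column projections, while Nora [1] uses rows only. That perpendicular steps increase the norm is a standard observation [5, 6]. On scale-invariant losses, weight decay is equivalent to an exponentially growing learning rate [7] and sets the equilibrium rotation speed [8]. Our Lemma A.1 is a form of these facts. What we add is a lower bound on the rotation that any method needs.

### 3.2 Complexity under Higher-Order Smoothness

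For unrestricted $p$-th order methods, the optimal rate is $\epsilon^{-(p+1)/p}$ [9, 10]. For gradient methods with a Lipschitz Hessian it is $\epsilon^{-7/4}$. The upper bound is in [11, 12], and [13] extends a deterministic lower bound of Zhou to randomized methods. Acceleration also extends to manifolds when retractions are free [14].

The closest lower bound is that of Hamaguchi, Marumo and Takeda [15]. They prove $\Omega(\epsilon^{-2})$ bounds for deterministic methods under convex constraints, when either the feasible set is hidden or the objective oracle is first-order. With a known set and a $p$-th order oracle, their problem takes $\mathcal O(\epsilon^{-(p+1)/p})$ objective calls. Here the geometry is known and the oracle has every order. The obstruction comes from the form of the update.

### 3.3 Hidden Paths

Hiding a solution at the end of a tube goes back to [16, 17], and was developed for local minima and stationary points in [18, 19, 20]. Routing a long path through well-separated codewords appears in [21]. We use both ideas, together with the gates and random hidden directions of [10]. Our tube lies on the unit sphere, has constant width, and has derivatives of each order bounded independently of its length.

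## 4 Row-Orthogonal Optimizers

### 4.1 Design Concept

We keep Nora's stability requirement and leave everything else free. A **row-orthogonal optimizer with decay budget $\Lambda$** starts at a given $w_0\in\mathcal M$ and iterates

$$
w_{t+1}=e^{-\lambda_t}w_t-z_t,\qquad z_t\text{ perpendicular to }w_t,\qquad \lambda_t\ge0,\qquad \sum_t\lambda_t\le\Lambda. \tag{1}
$$

The pair $(\lambda_t,z_t)$ may be any measurable function of a random seed and of the restrictions of $f$ to the cones

$$
U(w_\tau)=\{w:\|\operatorname{RN}(w)-\operatorname{RN}(w_\tau)\|_{\infty,2}<\delta\},\qquad \tau\le t .
$$

This allows derivatives of all orders, unlimited nearby queries and unlimited memory. The optimizer is **balanced** if, at each step, all rows of $z_t$ have the same norm.

Nora is the case $z_t=\eta_td_t$ and $e^{-\lambda_t}=1-\eta_t\lambda$, where $d_t$ is the projected and row-normalized momentum. Thus $\Lambda\approx\lambda\sum_t\eta_t$ when each $\eta_t\lambda$ is small, and the default is $\Lambda=0$. Nora is balanced unless a row of the projected momentum vanishes. Replacing such a row of $d_t$ by any perpendicular unit vector makes it balanced always.

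### 4.2 Theoretical Analysis

**Assumption 4.1 (The class $\mathcal C_p$).** Fix an integer $p\ge1$ and one of the two geometries of [1]:

- **(a) Frobenius:** $\|\cdot\|=\|\cdot\|_*=\|\cdot\|_F$ and $\Delta=m$.
- **(b) Matched:** $\|\cdot\|=\|\cdot\|_{\infty,2}$, $\|\cdot\|_*=\|\cdot\|_{1,2}$ and $\Delta=1$.

The loss $f$ is $C^{p+1}$ on a neighborhood of $\mathcal R$, and

$$
f(w_0)-\inf_{\mathcal R}f\le\Delta,\qquad \|\nabla^jf\|\le1\ \text{ on }\mathcal R\ \ (2\le j\le p+1),\qquad \|\nabla f\|_{\infty,2}\le1\ \text{ on }\mathcal M .
$$

In both geometries $\Delta=\|w_0\|^2$, so the gap is at the scale of the initialization.

An **$\epsilon$-solution** is a matrix $w$ with $\|\mathcal G(w)\|_*\le\epsilon$ whose rows have norm at least one. The norm condition is automatic when $\Lambda=0$. Some such condition is needed, because on a globally smooth loss any sufficiently small matrix with rows parallel to those of $\nabla f(0)$ has a small projected gradient.

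#### 4.2.1 The Trade-off

**Theorem 4.2 (Lower bound).** *Let $m,T,p\ge1$, $\Lambda\ge0$ and $n\ge C\log(2mT(1+\Lambda))$. Take any row-orthogonal optimizer with budget $\Lambda$, assumed balanced in geometry (a). There is a convex $C^\infty$ loss $f\in\mathcal C_p$ such that, with probability at least $3/4$,*

$$
\|\mathcal G(w_t)\|_*\ \ge\ c_p\min\left\{1,\frac{\Delta}{\sqrt{T(1+\Lambda)}}\right\}
$$

*for every $t\le T$ at which all rows of $w_t$ have norm at least one. The bounds on the gap and on $\nabla^2f,\dots,\nabla^{p+1}f$ hold on all of $\mathbb R^{m\times n}$.*

**Theorem 4.3 (Upper bound).** *Let $n\ge3$, $0<\epsilon\le1$ and $\Lambda\ge0$. In either geometry, a deterministic balanced optimizer with budget $\Lambda$, using derivatives up to order $p$, finds an $\epsilon$-solution of every $f\in\mathcal C_p$ within*

$$
\mathcal O_p\left(\frac{\Delta^2}{(1+\Lambda)\epsilon^2}+\frac{\Delta}{\epsilon^{(p+1)/p}}\right)
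$$

*iterations. In geometry (a) with $p\ge2$, gradients alone give the same bound with second term $\Delta\epsilon^{-7/4}$.*

The $p$-th order method minimizes Taylor models exactly, and we do not bound the cost of doing so. The gradient method takes $\mathcal O(mn)$ operations per iteration.

**Corollary 4.4 (Tight complexity).** *Let $\epsilon<c_p$, $n\ge C\log(m/\epsilon)$ and $0\le\Lambda\le\Lambda_p:=\Delta\epsilon^{-(p-1)/p}$. Consider row-orthogonal optimizers with budget $\Lambda$, balanced in geometry (a). The optimal number of iterations to find an $\epsilon$-solution with probability at least $1/2$ for every $f\in\mathcal C_p$ is*

$$
\Theta_p\left(\frac{\Delta^2}{(1+\Lambda)\epsilon^2}\right).
$$

**Table 1.** Worst-case iteration counts for fixed $p$.

| Decay budget | Matched geometry | Frobenius geometry, balanced |
|---|---|---|
| $\Lambda=0$ | $\Theta(\epsilon^{-2})$ | $\Theta(m^2\epsilon^{-2})$ |
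| $\Lambda\le\Lambda_p$ | $\Theta(\epsilon^{-2}/(1+\Lambda))$ | $\Theta(m^2\epsilon^{-2}/(1+\Lambda))$ |
| $\Lambda>\Lambda_p$ | $\mathcal O(\epsilon^{-(p+1)/p})$ | $\mathcal O(m\epsilon^{-(p+1)/p})$ |

#### 4.2.2 Scale-Invariant Losses

Nora is designed for scale-invariant losses. Call $f$ *row-wise scale invariant* if $f(w)=f(\operatorname{RN}(w))$ whenever $w$ has nonzero rows. Inflating the rows then shrinks the gradient without changing the loss, so we measure the gradient at $\operatorname{RN}(w)$.

**Theorem 4.5 (Decay or growth).** *Let $\Gamma\ge1$, $\Lambda':=\Lambda+\log\Gamma\ge1$ and $n\ge C\log(2mT\Lambda')$. Take any row-orthogonal optimizer with budget $\Lambda$, balanced in geometry (a). There is a row-wise scale-invariant $f\in\mathcal C_p$ such that, with probability at least $3/4$,*

$$
\|\nabla f(\operatorname{RN}(w_t))\|_*\ \ge\ c_p\min\left\{1,\frac{\Delta}{\sqrt{T\Lambda'}}\right\}
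$$

*for every $t\le T$ with $\|w_t\|_{\infty,2}\le\Gamma$. Conversely, on row-wise scale-invariant losses in $\mathcal C_p$, a balanced optimizer with budget $\Lambda$ and row norms in $[1,\Gamma]$ attains the bounds of Theorem 4.3 in this measure, with $\Lambda'$ in place of $\Lambda$.*

For example, take $p=2$ in geometry (b). Reaching the cubic Newton rate $T=\mathcal O(\epsilon^{-3/2})$ without decay forces a row norm of $\exp(\Omega(\epsilon^{-1/2}))$.

**Proof sketch.** We first build a function on one sphere whose nearly stationary points lie at the far end of a hidden valley or its antipodal copy. The valley visits random, nearly orthogonal directions, so it can be exponentially long in $n$. Each new direction is seen only after a constant amount of travel. Gates then force the $m$ rows to follow their valleys one after another.

On the resulting function, the gradient after a travel of $\ell$ is at least of order $mN/(N+\ell)^2$, for a scale $N$ that we choose. A balanced optimizer that reaches row norm $r$ has $\ell^2\le2T(\Lambda+\log r)$, which gives the lower bound of Theorem 4.5. Multiplying the function by $r^2$ multiplies its projected gradient at norm $r$, relative to its value on $\mathcal M$, by $r$. This cancels the gain from norm growth and gives Theorem 4.2.

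For the upper bounds, we show that fast methods on $\mathcal M$ travel only $\mathcal O(\Delta/\epsilon)$, and we subdivide their steps. Appendix A gives the proofs.

### 4.3 Compared with Nora's Guarantees

With exact gradients and no momentum, all three convergence bounds in [1, Section 4.2.2] reduce in our normalization to $\Delta/(T\eta)+\eta\Delta/2$. The minimum over $\eta$ is $\Delta\sqrt{2/T}$. Our hard losses satisfy the assumptions of [1], and $\|\cdot\|_{1,2}\ge\|\cdot\|_F$. For $T\ge\Delta^2$, Theorem 4.2 therefore shows that all three bounds are optimal up to constants among the decay-free optimizers it covers. This remains true under any fixed amount of extra smoothness.

Equal row motion has its own cost. In geometry (a), the unbalanced step $z_t=\mathcal G(w_t)$ decreases $f$ by at least $\|\mathcal G(w_t)\|_F^2/2$, so it needs only $\mathcal O(m\epsilon^{-2})$ iterations without decay. Every balanced decay-free optimizer is slower in the worst case by a factor of order at least $m$. By Corollary 4.4 with $p=1$, a budget of order $m$ is necessary and sufficient to recover the $\mathcal O(m\epsilon^{-2})$ rate.

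## 5 Conclusion

For row-orthogonal optimizers, total weight decay limits the worst-case value of curvature information. A budget $\Lambda\le\Lambda_p$ buys a speedup of order $1+\Lambda$ over Nora's noiseless rate, and no more. On scale-invariant losses, the logarithm of the norm growth is an equivalent resource. We leave open the exact complexity for $\Lambda>\Lambda_p$, and for initial gaps far from $\|w_0\|^2$.

## Appendix A Proofs of the Theorems

### A.1 Setup

Fix a $C^\infty$ function $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. For vectors, $|\cdot|$ is the Euclidean norm. Unit vectors are *incoherent* if their pairwise inner products are at most $\delta$ in absolute value.

For a sequence $\omega_t\in\mathcal M$, its *travel* is

$$
\ell_t=\sum_{\tau<t}\|\omega_{\tau+1}-\omega_\tau\|_{\infty,2}.
$$

For an optimizer we take $\omega_t=\operatorname{RN}(w_t)$.

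### A.2 Auxiliary Lemmas

**Lemma A.1 (Travel forces growth).** *For a balanced optimizer with budget $\Lambda$, the rows of $w_t$ have a common norm $r_t$, and $\ell_t^2\le2t(\Lambda+\log r_t)$.*

*Proof.* By (1) and induction, the rows have a common norm. At step $\tau$ they all turn by the angle $\theta_\tau\in[0,\pi/2)$ with $\cos\theta_\tau=e^{-\lambda_\tau}r_\tau/r_{\tau+1}$. Since $\theta^2\le-2\log\cos\theta$, we get $\sum_{\tau<t}\theta_\tau^2\le2(\Lambda+\log r_t)$. Now use $\ell_t\le\sum_{\tau<t}\theta_\tau$ and Cauchy–Schwarz. ∎

**Lemma A.2 (A valley on one sphere).** *Let $K\ge1$, and let $u_0,\dots,u_K\in\mathbb R^{n-1}\subset\mathbb R^n$ be incoherent. Let $\alpha(s)=A/(B+s)^2$ with $B\ge1$, $0<\alpha(0)\le1$ and $\int_0^K\alpha\le2$. For a unit vector $\omega\in\mathbb R^n$, put*

$$
\operatorname{prog}(\omega)=\max\{k:|\langle u_k,\omega\rangle|\ge8\delta\},\qquad\max\emptyset=-1 .
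$$

*There is a $C^\infty$ function $h$ on $\mathbb R^n\setminus\{0\}$, invariant under positive scaling, with the following properties on the unit sphere.*

1. *$\|\nabla^jh\|\le C_j$ for every $j\ge0$.*
2. *If $\operatorname{prog}(\omega)<K$, then $|h(\omega)|\le1$.*
3. *If $|h(\omega)|<2$, then $|\nabla h(\omega)|\ge c\,\alpha(\operatorname{prog}(\omega)+6)$.*
4. *For $-1\le k\le K-2$, $h$ agrees on $\{\operatorname{prog}\le k\}$ with a function $h^{[k]}$ defined from $\alpha$, $K$ and $u_0,\dots,u_{k+2}$ alone.*

*Proof.* **Step 1: the curve.** Let $I=[-3,K+9]$. Put $\psi_0=1$, $\psi_{K+1}=0$ and $\psi_k(s)=\psi((s-k-3)/2)$ for $1\le k\le K$. Define

$$
\pi_k=\psi_k-\psi_{k+1},\qquad b=\sum_{k=0}^K\pi_ku_k,\qquad v=b/|b| .
$$

The vector $\pi(s)$ is a probability vector. Its entry $\pi_k(s)$ vanishes if $k\ge1$ and $s\le k+3$, or if $k<K$ and $s\ge k+6$. Hence at most three entries are nonzero, and $1/2\le|b|\le1$. Also $v=u_0$ for $s\le4$, and $v=u_K$ for $s\ge K+5$.

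Let $R(s)=s$ for $s\le5$, and for $s\ge5$ let

$$
R'(s)=1-(1-\alpha(s))\,\psi(s-5)\,\psi(K+4-s).
$$

Then $\alpha\le R'\le1$ for $s\ge0$. Moreover $R'=1$ outside $(5,K+4)$, and $R'=\alpha$ on $[6,K+3]$. Thus $R(K+4)\le9$ and $|R|\le14$ on $I$. The curve $\gamma=Rv$ satisfies $|\gamma^{(j)}|\le C_j$. We claim that

$$
|\gamma(t)-\gamma(s)|\ge c_0\min\{1,t-s\}\qquad(s<t\text{ in }I), \tag{2}
$$

with $c_0>0$ absolute. In particular, $|\gamma'|\ge c_0$.

If $t\le4$, the left side of (2) equals $t-s$. If $s\le3$ and $t>4$, the norms of the two points differ by at least one. In the remaining case $s>3$, and

$$
|\gamma(t)-\gamma(s)|^2=(R(t)-R(s))^2+R(s)R(t)\,|v(t)-v(s)|^2 .
$$

Let $q=\pi/|b|$. The vector $q(t)-q(s)$ has at most six nonzero entries, so incoherence gives $\|q(t)-q(s)\|_1\le3|v(t)-v(s)|$. Since $\pi=q/\|q\|_1$ and $\|q\|_1\ge1$,

$$
\psi_k(t)-\psi_k(s)\le\|\pi(t)-\pi(s)\|_1\le2\|q(t)-q(s)\|_1\le6|v(t)-v(s)| .
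$$

So the increment of each of the nondecreasing functions $R,\psi_1,\dots,\psi_K$ is at most $6|\gamma(t)-\gamma(s)|$. One of them has derivative at least $c$ throughout $[s,s+1/4]$. Indeed, take $\psi_k$ if $|s-k-4|\le1/2$ for some $1\le k\le K$, and take $R$ otherwise. This proves (2).

**Step 2: the tube.** Let $d(x)$ be the distance from $x\in\mathbb R^{n-1}$ to $\gamma(I)$. Let $\mathcal T=\{d<\rho\}$, where $\rho\le1/2$ is a small absolute constant.

For $x\in\mathcal T$, any two nearest parameters differ by at most $2\rho/c_0$, by (2). Within that distance of a nearest parameter we have $|x-\gamma|\le C\rho$. There the second derivative of $\frac12|x-\gamma(\cdot)|^2$ satisfies

$$
J:=|\gamma'|^2-\langle x-\gamma,\gamma''\rangle\in\left[\tfrac12|\gamma'|^2,\ 2|\gamma'|^2\right].
$$

So the nearest parameter $s=s(x)$ is unique, and hence continuous.

Where $s$ is interior to $I$, the vector $e=x-\gamma(s)$ is orthogonal to $\gamma'(s)$. The implicit function theorem then shows that $s$ is smooth, with

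$$
\nabla s=\gamma'(s)/J,\qquad\nabla(d^2)=2e .
$$

Since $J\ge c_0^2/2$, repeated differentiation bounds the $j$-th derivatives of $s$ and $d^2$ by $C_j$ for $j\ge1$, independently of $n$ and $K$.

Let $\Psi=\psi(2-4d^2/\rho^2)$. It equals one for $d\le\rho/2$ and zero for $d\ge\rho/\sqrt2$. Its gradient is $-\mu e$ for a scalar $\mu\ge0$. If $1/32\le\Psi\le1/2$, then $d\ge\rho/2$ and the argument of $\psi$ lies in a fixed compact subset of $(0,1)$. In that case $\mu d\ge c_1$, with $c_1>0$ absolute.

Choose an absolute constant $M$ with $Mc_1\ge15$ and $M\psi'\ge8$ on $[1/4,3/4]$. Put $Z=M+1040$, $a=R^2/2$ and

$$
D(s)=\Big[M\psi\big(\tfrac{s+2}4\big)+8a(s)\psi(s)+32Z\,\psi(s-K-6)\Big]\,\psi(K+8-s).
$$

Define $P(x)=D(s(x))\Psi(x)$ on $\mathcal T$, and $P=0$ elsewhere. Since $D$ vanishes near both ends of $I$, the function $P\ge0$ is smooth, with $\|\nabla^jP\|\le C_j$. It vanishes for $|x|\ge15$. Let $H(x)=\frac12|x|^2-P(x)$.

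**Step 3: the gradient of $H$.** We show that every $x$ satisfies one of the following:

- **(A)** $|\nabla H(x)|\ge c$.
- **(B)** $x\in\mathcal T$, $4<s(x)<K+5$ and $|\nabla H(x)|\ge c\,\alpha(s(x))$.
- **(C)** $P(x)\ge2Z$.

If $x\notin\mathcal T$, then $\nabla H=x$, and $|x|\ge\rho$ because $\gamma(0)=0$. If $x\in\mathcal T$ and $s(x)$ is an endpoint of $I$, then $\nabla H=x$ and $|x|\ge2$. Both cases give (A). At all other points,

$$
\nabla H=\gamma+(1+D\mu)e-\Psi D'\gamma'/J .
$$

*Curved part: $4<s<K+5$.* Here $D=M+8a$, and $\langle\gamma,\gamma'\rangle=a'\ge4\alpha(s)$. Therefore

$$
\langle\nabla H,\gamma'\rangle=a'\left(1-8\Psi|\gamma'|^2/J\right).
$$

The bracket is at least $1/2$ if $\Psi\le1/32$, and at most $-1$ if $\Psi\ge1/2$. Both cases give (B). For intermediate $\Psi$ we have $\langle\nabla H,e/d\rangle\ge M\mu d-14\ge1$, which gives (A).

*Straight parts: $s\le4$ or $s\ge K+5$.* Here $|\gamma'|=J=1$ and $\gamma=R\gamma'$, so

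$$
\nabla H=(R-\Psi D')\gamma'+(1+D\mu)e,
$$

and the two terms are orthogonal. If $d\ge\rho/2$, then (A) holds. Otherwise $\Psi=1$ and $|\nabla H|\ge|R-D'|$. There are three ranges.

- For $s\le4$ we have $D'\ge0$. Also $D'\ge2$ on $[-1,1]$ and $D'\ge8s$ on $[1,4]$. Thus $D'-R\ge1$, giving (A).
- For $K+5\le s\le K+7$ we have $D'\ge8R$, giving (A).
- For $s\ge K+7$, put $\chi=\psi(K+8-s)$. Then $D\ge32Z\chi$ and $D'\le8R\chi$. If $\chi\le1/16$, then $R-D'\ge R/2$, giving (A). Otherwise (C) holds.

**Step 4: transfer to the sphere.** Write a unit vector as $\omega=(y,\zeta)\in\mathbb R^{n-1}\times\mathbb R$. For $\zeta\ge0$, put

$$
X(\omega)=16\,y\sqrt{2/(1+\zeta)},\qquad\text{so that}\qquad\tfrac12|X|^2=256(1-\zeta).
$$

At polar angle $\theta\le\pi/2$, the singular values of the differential of $X$ are $16\cos(\theta/2)$ and $16/\cos(\theta/2)$. Both exceed one. For $\zeta\ge0$, define

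$$
Z\,h(\omega)=256\zeta+P(X(\omega))=256-H(X(\omega)).
$$

Extend $h$ by $h(-\omega)=-h(\omega)$ and by scale invariance. For $|\zeta|\le1/2$ we have $Zh=256\zeta$, so $h$ is smooth and property 1 holds. Since $\operatorname{prog}$ is even, we may assume $\zeta\ge0$ from now on. Put $x=X(\omega)$, and note that $Z|\nabla h(\omega)|\ge|\nabla H(x)|$.

Suppose that $x\in\mathcal T$ and $s(x)>k+6$, where $-1\le k<K$. Then $b(s)$ is a convex combination of vectors $u_j$ with $j>k$, and $\langle x,b(s)\rangle\ge(R(s)-\rho)/2\ge2$. Some such $j$ therefore has $\langle\omega,u_j\rangle\ge2/(16\sqrt2)>8\delta$. We conclude that

$$
x\in\mathcal T\ \text{ and }\ \operatorname{prog}(\omega)<K\quad\Longrightarrow\quad s(x)\le\operatorname{prog}(\omega)+6. \tag{3}
$$

For property 2, (3) gives $s\le K+5$ whenever $x\in\mathcal T$. Hence $P(x)\le M+8\cdot98=Z-256$, and $0\le h\le1$.

For property 3, the condition $|h|<2$ excludes (C). In case (B) we have $s\le\operatorname{prog}(\omega)+6$, by (3) or because $\operatorname{prog}(\omega)=K$. The claim follows because $\alpha\le1$ is decreasing.

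For property 4, (3) shows that on $\{\operatorname{prog}\le k\}$ the value $P(x)$ is unchanged if $d$ and $s$ are computed from the restriction of $\gamma$ to $[-3,k+6]$. That restriction involves only $u_0,\dots,u_{k+2}$, and it defines $h^{[k]}$. ∎

We next join $m$ such functions. Given $h_1,\dots,h_m$ from Lemma A.2, evaluate $h_i$ on row $i$. Let $C_0$ be the bound on $|h_i|$ from property 1, and set $h_0\equiv2$. Define the *links* and their sum by

$$
\phi_i=\psi(h_{i-1}-1)(h_i+C_0)+\psi(-h_{i-1}-1)(h_i-C_0),\qquad F=\sum_{i=1}^m\phi_i .
$$

Then $\phi_i=0$ wherever $|h_{i-1}|\le1$. Moreover,

$$
\frac{\partial F}{\partial h_i}=\psi(|h_{i-1}|-1)+\psi'(h_i-1)(C_0+h_{i+1})+\psi'(-h_i-1)(C_0-h_{i+1})\ \ge\ \psi(|h_{i-1}|-1), \tag{4}
$$

where the terms containing $h_{m+1}$ are omitted.

**Lemma A.3 (Every local method travels far).** *Let $N\ge4m$, $T\ge1$ and $n\ge C\log(NT)$. Consider any randomized procedure that chooses $\omega_0,\dots,\omega_T\in\mathcal M$ and, after choosing $\omega_t$, learns all links on $U(\omega_t)$. There are $h_1,\dots,h_m$ such that, with probability at least $3/4$,*

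$$
\|\nabla F(\omega_t)\|_F\ge\frac{c\,mN}{(N+\ell_t)^2}\qquad\text{for all }t\le T .
$$

*Proof.* **The instance.** Let $\bar\alpha(s)=mN/(N+s)^2$. Its integral over $[0,Ni/(m-i)]$ is $i$, and its integral over $[0,\infty)$ is $m$. For $0\le i<m$, let $S_i$ be the least even integer that is at least $Ni/(m-i)$. Let $S_m=S_{m-1}+2T+4$.

The unrounded values are at least $N/m\ge4$ apart, so the $S_i$ increase strictly. Since $\bar\alpha\le1/4$, its integral over each $[S_{i-1},S_i]$ is at most two.

Draw $S_m$ independent uniform unit vectors in $\mathbb R^{n-1}$, numbered from zero. Assign those numbered $S_{i-1},\dots,S_i-1$ to row $i$. When the vectors are incoherent, let $h_i$ be given by Lemma A.2 with the vectors of row $i$ and

$$
K_i=S_i-S_{i-1}-1,\qquad\alpha_i(s)=\bar\alpha(S_{i-1}+s).
$$

Call vectors $2j$ and $2j+1$ *pair $j$*. Both belong to the same row. The *correlation* of a vector with $\omega\in\mathcal M$ is the absolute value of its inner product with its own row of $\omega$.

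**A simulation.** We reveal the pairs in order. Pair $0$ is revealed after $\omega_0$ is chosen. For $t\ge1$, after $\omega_t$ is chosen, we reveal one more pair if a vector of the last revealed pair has correlation at least $5\delta$ with $\omega_t$. There are more than $T+1$ pairs, so they do not run out.

Let $j_t$ be the last revealed pair after this step. Suppose that it belongs to row $i$, and put $k=2j_t-S_{i-1}$. We answer with the links $\phi_1,\dots,\phi_i$ computed from $h_1,\dots,h_{i-1},h_i^{[k-1]}$, and with zero for all later links. This uses only revealed vectors. If an answer is undefined, or is not a valid input to the procedure, the simulated sequence stays constant from then on.

Let $E$ be the following event: all vectors are incoherent and, for each $t\le T$, every vector not revealed before time $t$ has correlation at most $\delta$ with $\omega_t$. Given the simulated history, the unrevealed vectors are independent and uniform. We use the standard spherical cap bound

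$$
\Pr(|\langle u,y\rangle|>\delta)\le2e^{-(n-1)\delta^2/2}\qquad(|y|\le1).
$$

There are at most $S_m^2+(T+1)S_m$ inner products to control, and $S_m\le N^2+2T+6$. A union bound gives $\Pr(E)\ge3/4$.

**The simulation is exact on $E$.** After the revealing step at time $t$, every vector in pair $j_t$ or later has correlation below $5\delta$ with $\omega_t$. Its correlation is then below $6\delta$ with every point of $\mathcal M\cap U(\omega_t)$.

At such a point, row $i$ has progress at most $k-1\le K_i-2$, and later rows have progress $-1$. Property 4 gives $h_i=h_i^{[k-1]}$. Property 2 gives $|h_{i'}|\le1$ for all $i'\ge i$, so the links after $\phi_i$ vanish. By scale invariance, the answer is correct on all of $U(\omega_t)$. By induction, the simulated run is the true run.

**The gradient on $E$.** Let $i^*\le i$ be the first row with $|h_{i^*}|<2$ at $\omega_t$. By (4), $\partial F/\partial h_{i^*}\ge1$. The progress of that row, plus $S_{i^*-1}$, is at most $2j_t-1$. Property 3 therefore gives

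$$
\|\nabla F(\omega_t)\|_F\ge c\,\bar\alpha(2j_t+5).
$$

Between the times at which pairs $j$ and $j+1$ are revealed, the correlation of some vector in pair $j$ rises from at most $\delta$ to at least $5\delta$. Hence $\ell_t\ge4\delta j_t$, and $N+2j_t+5\le50(N+\ell_t)$. This proves the bound on $E$. By averaging, some fixed incoherent family gives $E$ probability at least $3/4$ over the seed. ∎

**Lemma A.4 (Following a route).** *Let $n\ge3$ and $\Lambda>0$. Suppose that a method starts at $x_0=w_0$ and visits at most $Q$ further points $x_k\in\mathcal M$, using only derivatives at visited points. Suppose that its travel is at most a known number $\ell$. A balanced optimizer with budget $\Lambda$ can visit the same points, staying on $\mathcal M$, in $\mathcal O(Q+\ell+\ell^2/\Lambda)$ iterations.*

*Proof.* Let $\vartheta_k$ be the largest angle between corresponding rows of $x_k$ and $x_{k+1}$, so that $\sum_k\vartheta_k\le2\ell$. Skip moves with $\vartheta_k=0$. Put $\bar\theta=\min\{1,\Lambda/(4\ell)\}$. For move $k$, cut the geodesic of every row into $q_k=\lceil\vartheta_k/\bar\theta\rceil$ equal arcs, and let $\theta=\vartheta_k/q_k\le\bar\theta$.

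The endpoints of an arc are at angle at most $\theta$. Since $n\ge3$, some point is at angle exactly $\theta$ from both. To find it, move from their midpoint toward a unit vector orthogonal to both, and apply the intermediate value theorem. So all rows can cross their arcs in two steps, in each of which every row turns by exactly $\theta$.

Such a step is $w\mapsto(\cos\theta)w-z$, where $z$ is perpendicular to $w$ with rows of norm $\sin\theta$. It is balanced and uses decay $-\log\cos\theta\le\theta^2$. The total decay is at most $2\bar\theta\sum_k\vartheta_k\le\Lambda$. The number of steps is at most $2Q+4\ell/\bar\theta$. ∎

### A.3 Proof of Theorem 4.2

**Geometry (a).** Put $\nu_i=\|w_{i:}\|_2$ and $\nu_0=\nu_1$. Define

$$
W_i=\nu_i^2\,\psi(2\nu_i-1)\,\psi\Big(\frac{2\nu_i}{\nu_{i-1}}-1\Big)\,\psi\Big(\frac{2\nu_{i-1}}{\nu_i}-1\Big),\qquad f(w)=\tfrac14\|w\|_F^2+\kappa\sum_{i=1}^mW_i\phi_i ,
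$$

where $W_i\phi_i$ is set to zero if $\nu_{i-1}\nu_i=0$.

On the support of $W_i$ we have $\nu_i\ge1/2$ and $\nu_{i-1}/\nu_i\in[1/2,2]$. So $W_i\phi_i$ is smooth on $\mathbb R^{m\times n}$. By property 1 and scaling, its $j$-th derivative is at most $C_j\nu_i^{2-j}$ on that support. This is bounded for every $j\ge2$.

Each term involves only rows $i-1$ and $i$. Applying Cauchy–Schwarz over $i$ to two of the $j$ arguments gives

$$
\Big\|\nabla^j\sum_iW_i\phi_i\Big\|\le C_j\qquad(j\ge2)
$$

in the Frobenius geometry, independently of $m$. On $\mathcal M$, each row of the gradient of this sum has norm at most $C$.

Choose $\kappa>0$ small, depending only on $p$. Then $\frac13I\preceq\nabla^2f\preceq\frac23I$ everywhere, the derivatives of orders $3,\dots,p+1$ are at most one everywhere, and $\|\nabla f\|_{\infty,2}\le1$ on $\mathcal M$. Since $f(0)=0$ and $\nabla f(0)=0$, we have $\inf f=0$ and $f(w_0)\le m/3$. Thus $f$ is convex and lies in $\mathcal C_p$.

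Let $w=r\omega$ with $\omega\in\mathcal M$ and $r\ge1$. Then every $W_i$ equals $r^2$. The projection removes the gradients of $W_i$ and $\|w\|_F^2$, since these functions depend only on row norms. The gradient $\nabla\phi_i(r\omega)=\nabla\phi_i(\omega)/r$ is perpendicular to $w$. Hence

$$
\mathcal G(r\omega)=\kappa\,r\,\nabla F(\omega). \tag{5}
$$

The links on a cone determine $f$ on that cone, so Lemma A.3 applies to the directions chosen by the optimizer. Take $N=\max\{4m,\sqrt{2T(1+\Lambda)}\}$. If $r_t\ge1$, Lemma A.1 gives

$$
\ell_t^2\le2T(\Lambda+\log r_t)\le N^2(1+\log r_t)\le N^2r_t .
$$

Therefore $(N+\ell_t)^2\le4N^2r_t$. By (5) and Lemma A.3, with probability at least $3/4$ every such $t\le T$ satisfies

$$
\|\mathcal G(w_t)\|_F\ge\kappa r_t\,\frac{c\,mN}{4N^2r_t}=\frac{c\kappa m}{4N}.
$$

This is the claimed bound.

**Geometry (b).** Use the construction above with $m=1$, as a function of the first row only. Its gap and derivative bounds carry over to the $(\infty,2)$ geometry. On such a loss, the first row of any row-orthogonal optimizer evolves as a one-row optimizer that simulates the other rows internally. Every one-row optimizer is balanced, so the case $m=1$ of the preceding argument applies. ∎

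### A.4 Proof of Theorem 4.3

**The case $\Lambda<1$.** Run Nora without momentum or decay. That is, take $z_t=\eta\operatorname{RN}(\mathcal G(w_t))$, with zero rows of $\operatorname{RN}(\mathcal G(w_t))$ replaced by perpendicular unit vectors. Row norms stay at least one along each step, and $\|z_t\|^2=\eta^2\Delta$. Hence

$$
f(w_{t+1})\le f(w_t)-\eta\|\mathcal G(w_t)\|_{1,2}+\eta^2\Delta/2 .
$$

Summing with $\eta=\sqrt{2/T}$ gives $\min_{t<T}\|\mathcal G(w_t)\|_*\le\Delta\sqrt{2/T}$, which suffices.

For $\Lambda\ge1$ we apply Lemma A.4. It remains to give two methods on $\mathcal M$ with travel $\mathcal O_p(\Delta/\epsilon)$, visiting $\mathcal O_p(\Delta\epsilon^{-(p+1)/p})$ and $\mathcal O(\Delta\epsilon^{-7/4})$ points respectively. Since $\|\cdot\|_{\infty,2}\le\|\cdot\|$, we may bound travel in the norm $\|\cdot\|$.

**The method of order $p$.** We use regularized Taylor models, as in [9]. Let $f_k$ be the Taylor polynomial of $f$ of degree $p$ at $x_k$. Choose

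$$
x_{k+1}\in\arg\min\big\{f_k(x)+\|x-x_k\|^{p+1}:\ x\in\mathcal M,\ \|x-x_k\|\le1/2\big\},
$$

and put $s_k=\|x_{k+1}-x_k\|$. The segment between the two points lies in $\mathcal R$. Comparing with $x=x_k$ and using Taylor's theorem gives

$$
f(x_{k+1})\le f(x_k)-s_k^{p+1}/2 .
$$

Stop at $x_{k+1}$ as soon as $s_k<\tau:=\epsilon^{1/p}/4$. For every $z$ perpendicular to $x_{k+1}$, the curve $\operatorname{RN}(x_{k+1}+tz)$ is then feasible for small $t\ge0$. Minimality gives

$$
\langle\nabla f_k(x_{k+1}),z\rangle\ge-(p+1)s_k^p\|z\| .
$$

Also $\|\nabla f(x_{k+1})-\nabla f_k(x_{k+1})\|_*\le s_k^p$. In both geometries, $\|\mathcal G\|_*$ is the maximum of $-\langle\nabla f,z\rangle$ over perpendicular $z$ with $\|z\|\le1$. So $\|\mathcal G(x_{k+1})\|_*\le(p+2)\tau^p\le\epsilon$.

Every earlier step decreases $f$ by at least $\tau^ps_k/2\ge\tau^{p+1}/2$. There are therefore at most $1+2\Delta/\tau^{p+1}$ steps, of total length at most $\tau+2\Delta/\tau^p$.

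**The gradient method.** We use the restarted heavy-ball scheme and energy argument of [11, 12], and keep track of its travel. All norms below are Frobenius norms.

At a base point $\omega\in\mathcal M$, define $g(x)=f(\operatorname{RN}(\omega+x))$ for $x$ perpendicular to $\omega$. The rows of $\omega+x$ have norm at least one. On such matrices, $\operatorname{RN}$ is $1$-Lipschitz and acts row by row with bounded derivatives. By the chain rule and Assumption 4.1, $\nabla^2g$ and $\nabla^3g$ are bounded by an absolute constant $L\ge1$. The bound $\|\nabla f\|_{\infty,2}\le1$ controls the terms containing $\nabla f$.

Row $i$ of $\nabla g(x)$ is obtained from row $i$ of $\mathcal G(\operatorname{RN}(\omega+x))$ by projecting orthogonally to $\omega_{i:}$ and dividing by $(1+|x_{i:}|^2)^{1/2}$. The projection shrinks that row by at most the same factor. Hence

$$
\|\mathcal G(\operatorname{RN}(\omega+x))\|\le2\|\nabla g(x)\|\qquad\text{if }\|x\|\le1. \tag{6}
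$$

Put $K=\lceil\epsilon^{-1/4}\rceil$ and $V=K\epsilon/(8L)$, so that $KV\le\sqrt\epsilon/(2L)\le1$. An epoch starts from $x_0=v_0=0$ and iterates

$$
v_{k+1}=v_k-\nabla g(x_k)/(2L),\qquad x_{k+1}=x_k+v_{k+1},\qquad 0\le k<K,
$$

visiting the points $\operatorname{RN}(\omega+x_k)$.

*Suppose that $\|v_{k+1}\|>V$ for some $k<K$.* At the first such $k$, start a new epoch with base point $\operatorname{RN}(\omega+x_{k+1})$. For $j<k$, the trapezoid rule gives

$$
g(x_{j+1})-g(x_j)\le L\langle v_j-v_{j+2},v_{j+1}\rangle+LV^3/12 .
$$

For the last step, smoothness gives

$$
g(x_{k+1})-g(x_k)\le2L\langle v_k-v_{k+1},v_{k+1}\rangle+\tfrac L2\|v_{k+1}\|^2 .
$$

Sum these inequalities, and use $\|v_k\|\le V<\|v_{k+1}\|$ and $KV\le1$:

$$
g(x_{k+1})-g(0)\le L\langle v_k,v_{k+1}\rangle-\tfrac{3L}2\|v_{k+1}\|^2+\tfrac L{12}KV^3\le-\tfrac L4\|v_{k+1}\|^2 .
$$

So there are at most $4\Delta/(LV^2)$ such epochs, and they visit $\mathcal O(K\Delta/V^2)=\mathcal O(\Delta\epsilon^{-7/4})$ points. Each has travel at most $K\|v_{k+1}\|\le(K/V)\|v_{k+1}\|^2$, which is at most $32/\epsilon$ times its decrease in $f$. Their total travel is at most $32\Delta/\epsilon$.

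*Suppose instead that $\|v_1\|,\dots,\|v_K\|\le V$.* Let $\bar x$ be the mean of $x_0,\dots,x_{K-1}$. The mean of the gradients at these points is $-2Lv_K/K$. Expanding the gradients around $\bar x$ gives

$$
\|\nabla g(\bar x)\|\le2LV/K+\tfrac L2(KV)^2\le\epsilon/4+\epsilon/8 .
$$

By (6), $\operatorname{RN}(\omega+\bar x)$ is an $\epsilon$-solution, and the method moves there and stops. This last epoch adds at most $K+1$ points and travel at most two. ∎

### A.5 Proof of Corollary 4.4

For $\Lambda\le\Lambda_p$, the second term in Theorem 4.3 is at most twice the first, since $\Lambda_p\ge1$. This gives the upper bound.

For the lower bound, take $c_p\le1/2$ in Theorem 4.2, and let $T\ge1$ satisfy $T(1+\Lambda)<c_p^2\Delta^2/\epsilon^2$. Then $2mT(1+\Lambda)\le m^3/\epsilon^2$, so the condition on $n$ holds. By Theorem 4.2, on some loss no $\epsilon$-solution is found within $T$ iterations, with probability at least $3/4$. At least one iteration is always needed, by the case $T=1$, $\Lambda=0$ applied to $w_0$. ∎

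### A.6 Proof of Theorem 4.5

In geometry (a), take $f=\kappa F$, which is row-wise scale invariant. On $\mathcal R$, each link and each of its derivatives is bounded by a constant depending only on the order, and each link involves at most two adjacent rows. As in A.3, $f\in\mathcal C_p$ for a small $\kappa$ depending only on $p$.

Apply Lemma A.3 with $N=\max\{4m,\sqrt{2T\Lambda'}\}$. If $r_t\le\Gamma$, Lemma A.1 gives $\ell_t\le N$. Hence $\|\nabla f(\omega_t)\|_F\ge c\kappa m/(4N)$, as claimed. Geometry (b) follows from the case $m=1$, as in A.3.

For the converse, run the optimizer of Theorem 4.3 with budget $\Lambda'\ge1$. Its iterates $\omega_t$ lie on $\mathcal M$. Let $\lambda_t$ be its decays, and define

$$
w_t=\exp\Big(\frac{\log\Gamma}{\Lambda'}\sum_{\tau<t}\lambda_\tau\Big)\,\omega_t .
$$

This sequence is balanced and satisfies (1) with decays $\lambda_t\Lambda/\Lambda'$, whose sum is at most $\Lambda$. Its row norms lie in $[1,\Gamma]$. By scale invariance, the derivatives at $w_t$ determine those at $\omega_t$, and $\nabla f(\operatorname{RN}(w_t))=\mathcal G(\omega_t)$. The bounds of Theorem 4.3 therefore apply. ∎
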